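# How Many Scales Does a Minimum at All Scales Need? Implicit Filtering with Brownian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit filtering looks for a minimum at all scales, understood here as a point that cannot be improved by a coordinate step whose length belongs to a given sequence $h_k\downarrow0$. We determine the sequences for which such a point must be a local minimum, when the objective is a Lipschitz function on a box plus an independent Brownian motion in each coordinate. Almost surely, every minimum at all scales is a local minimum if $\sum(1-h_{k+1}/h_k)^{3/2}$ converges, and uncountably many are not if it diverges. In one variable we also show that geometric scales accept a set of positive Hausdorff dimension, which we compute, and that $\log^3(1/\delta)$ is the threshold number of scales for confining all minima at all scales to within $\delta$ of the global minimizer.

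**Key words.** implicit filtering, minimum at all scales, stencil failure, Brownian motion

**AMS(MOS) subject classifications.** 65K05, 90C56, 60J65, 60G17

## 1. Introduction

This paper asks when the test that ends an implicit filtering run can be trusted. The algorithm of Gilmore and Kelley [8] minimizes $\hat f=f+\phi$ on a box, where $f$ is simple and $\phi$ is small and rough. It takes differences with a decreasing sequence of steps, the *scales*, and aims for a *minimum at all scales*, a point that no scale moves. Theorem 3.1 of [8] places such a point near the minimizer of $f$ when $\phi$ is small and decays quadratically toward that minimizer. The scales there are geometric, and their choice is described as a heuristic.

Which scales are enough if $\phi$ is rough everywhere? For an arbitrary continuous $\phi$ none are, because lower values can hide between the stencil points. We therefore take $\phi$ to be Brownian, a model for multimodal objectives that goes back to Kushner [15]. The answer is then governed by the series

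$$\Sigma=\sum_k\eta_k^{3/2},\qquad \eta_k=1-h_{k+1}/h_k. \tag{1.1}$$

We specify the model in §2. In §3 we show that, almost surely, every minimum at all scales is a local minimum if and only if $\Sigma<\infty$. For geometric scales in one variable we find the dimension of the accepted set, which exceeds $0.19$ when the scales are halved. In §4 we deduce convergence of a restarted stencil search when $\Sigma<\infty$, and give the $\log^3(1/\delta)$ law in one variable. The main estimate is proved in §5.

The definition in [8] uses a difference gradient and a line search. Later versions of the method also leave a scale on *stencil failure*, when no point $x\pm he_i$ is better than $x$ [4, 13]. We use the stencil form throughout, since Brownian difference quotients are typically of size $h^{-1/2}$. We make no claim about the line search form.

Guarantees in the spirit of [8], under deterministic conditions on $\phi$, have been given for inspection of a ball [5] and for directional Gaussian smoothing [19]. For a Brownian objective, the error of the minimum over a uniform grid has the order of the square root of the mesh [1], and an adaptive method finds the optimal value to accuracy $\delta$ with $O(\log^2(1/\delta))$ evaluations [9]. Our question concerns a fixed stencil, which has to be reliable at every center.

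The closest probabilistic work concerns the chance that a Brownian motion sampled at prescribed times stays positive. For geometric times this is the persistence problem for a Gaussian autoregression [2, 16], from which we take the eigenvalue in Theorem 3.4. Walks with unequal steps are treated in [3, 6]. These results describe one side of one fixed center. A fixed point is almost surely not a minimum at all scales, so we must control exceptional centers, for arbitrarily irregular scales. We know of no earlier criterion of this kind.

## 2. Specification of the Model and the Algorithm

Let $\Omega=\{x\in\mathbb R^N: l^i\le x^i\le u^i\}$ with $l^i<u^i$.

**Assumption 2.1.** *The objective is $\hat f(x)=f(x)+\epsilon\sum_{i=1}^N B_i(x^i)$, where $f$ is Lipschitz on $\Omega$, $\epsilon>0$, and the $B_i$ are independent two-sided standard Brownian motions. The function $f$ and the scales $h_0>h_1>\cdots>0$ are deterministic. Except in Theorem 4.2, the sequence of scales is infinite and tends to $0$.*

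**Definition 2.2.** *Let $\bar\tau\ge0$. A point $x\in\Omega$ is a* minimum at all scales *if*
$$\hat f(x\pm h_ke_i)\ge\hat f(x)-\bar\tau h_k^2 \tag{2.1}$$
*for every $i$, $k$ and sign such that $l^i<x^i\pm h_k<u^i$. The set of these points is $\mathcal M$.*

The case $\bar\tau=0$ is stencil failure at every scale. The set $\mathcal M$ is compact. It contains the global minimizer $x^*$ of $\hat f$, which is almost surely unique [14, Lemma 2.6]. The following is a stencil version of the restart procedure in [8].

**Algorithm 2.3.** For $n=0,1,2,\dots$ and $k=0,\dots,n$: while (2.1) fails at the current point and scale $h_k$, move to a stencil point at which it fails.

We write $B$ for a two-sided Brownian motion. The process $R$ on $\mathbb R$ has $R(0)=0$, and its two halves are independent three-dimensional Bessel processes. We use the following known facts.

**(B1)** The minimizer $\zeta$ of $B$ on $[p,q]$ is unique and interior. Given $\zeta$, the paths $B(\zeta\pm\cdot)-B(\zeta)$ are independent Brownian meanders [7]. A meander of length $t$ has density $\sqrt{\pi t/2}/R(t)$ with respect to $R$ on $[0,t]$ [11]. Thus, given $\zeta$, the law of $B(\zeta+\cdot)-B(\zeta)$ is equivalent to that of $R$ on $[p-\zeta,q-\zeta]$.

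**(B2)** On $[0,t]$, the pair $(\zeta,B(0)-B(\zeta))$ has density $\pi^{-1}ye^{-y^2/(2s)}s^{-3/2}(t-s)^{-1/2}$ at $(s,y)$ [11].

**(B3)** Every local minimizer $x$ of $B$ is the minimizer on some rational interval, so there are countably many. Each satisfies $(B(x+t)-B(x))/|t|\to\infty$ as $t\to0$. This follows from (B1), time inversion and the transience of $R$.

**(B4)** By Pitman's theorem [18], $\sigma^\pm(\ell)=\sup\{t\ge0:R(\pm t)\le\ell\}$ are independent stable subordinators with Lévy measure $\nu(dt)=(2\pi)^{-1/2}t^{-3/2}dt$. If $\sigma^+$ jumps at $\ell$, then $R>\ell$ on $(\sigma^+(\ell-),\sigma^+(\ell))$.

**(B5)** By the Cameron–Martin theorem, adding a Lipschitz function to $B$ on a compact interval gives increments with an equivalent law. When $N=1$ and $\bar\tau=0$, we may therefore take $\hat f=B$ in proving that an event is almost sure, or that a sequence of probabilities tends to $0$ or $1$.

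The letter $C$ denotes constants that may change from line to line.

## 3. Minima at All Scales: Characterization and Examples

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\bar\tau\ge0$.*

*(a) If $\Sigma<\infty$, then almost surely $\mathcal M$ is finite and consists of strict local minimizers of $\hat f$ in the interior of $\Omega$.*

*(b) If $\Sigma=\infty$, then almost surely $\mathcal M$ is uncountable, and only countably many of its points are local minimizers of $\hat f$.*

For example, $h_k=(k+1)^{-p}$ falls under (a) for every $p>0$, and every geometric sequence falls under (b). The sequence $h_k=\exp(-k^a)$ falls under (a) exactly when $a<1/3$.

Part (a) rests on a result proved in §5. Let
$$F_{K,L}(B)=\{x\in\mathbb R: B(x\pm h_k)\ge B(x)-Lh_k\ \text{ for all }k\ge K\}.$$

**Proposition 3.2.** *If $\Sigma<\infty$, then almost surely every $F_{K,L}(B)$ is locally finite and consists of local minimizers of $B$.*

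Part (b) rests on the next lemma. It produces a second minimum whose stencil steps over all the lower values. Its last step is the argument of Jeulin's lemma [12].

**Lemma 3.3.** *Let $(b_j,b_j')\subset(0,\infty)$, with $b_j>0$, be finitely many disjoint intervals containing no scale, and let $S=\sum_j(1-b_j/b_j')^{3/2}$. With probability at least $1-CS^{-1/2}$, where $C$ is absolute, one of these intervals contains a local minimizer $y$ of $R$ such that $R(y\pm h)>R(y)$ for every scale $h$.*

*Proof.* Put $\sigma=\sigma^++\sigma^-$. Suppose that $\sigma^+$ has a jump of size $t$ at level $\ell$, and let $y=\sigma^+(\ell)$. Then $R(y)=\ell$. Since $\sigma^+$ and $\sigma^-$ have no common jumps, (B4) gives
$$\{R\le\ell\}\subset\{y\}\cup[-\sigma^-(\ell-),\sigma^+(\ell-)].$$
So $y$ is a local minimizer, and $R(y\pm h)>R(y)$ unless $h\in[t,t+\sigma(\ell-)]$. This interval also contains $y$.

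Call the jump *good* if $b_j<t<b_j'-\sigma(\ell-)$ for some $j$. A good jump supplies the required point. Good jumps occur at rate $\psi(\sigma(\ell-))$, where
$$\psi(w)=\sum_j\nu\big((b_j,b_j'-w)\big)$$
is bounded and nonincreasing.

Let $\ell_1$ be the level of the first good jump, and let $A=\{\ell_1=\infty\}$. The compensation formula gives $E\int_0^{\ell_1}\psi(\sigma(\ell))\,d\ell\le1$. For $M>0$, scaling gives $P(\sigma(\ell)>M\ell^2)\le CM^{-1/2}$. Hence
$$1\ge\int_0^\infty\psi(M\ell^2)\,P\big(A\cap\{\sigma(\ell)\le M\ell^2\}\big)\,d\ell\ge\big(P(A)-CM^{-1/2}\big)\int_0^\infty\psi(M\ell^2)\,d\ell .$$
When $M\ell^2\le(b_j'-b_j)/2$, the $j$th term of $\psi(M\ell^2)$ is at least $(b_j'-b_j)(b_j')^{-3/2}/C$. The last integral is therefore at least $SM^{-1/2}/C$. Thus $P(A)\le CM^{-1/2}+CM^{1/2}/S$, and we take $M=S$. $\square$

*Proof of Theorem 3.1.* There is a deterministic $L$ such that (2.1) implies
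$$B_i(x^i\pm h_k)\ge B_i(x^i)-Lh_k .$$
At a fixed point, each of these two inequalities fails for infinitely many $k$ with probability at least $1/2$, by Fatou's lemma. By Blumenthal's law it does so almost surely. Applying this at $l^i$ and $u^i$ shows that the compact set $\mathcal M$ misses $\partial\Omega$. Hence, for any sequence of scales, there is almost surely a $K$ with
$$\mathcal M\subset\prod_iF_{K,L}(B_i). \tag{3.1}$$

(a) By Proposition 3.2, $\mathcal M$ is finite, and for $x\in\mathcal M$ each $x^i$ is a local minimizer of $B_i$. The growth in (B3) dominates the variation of $f$, so $x$ is a strict local minimizer of $\hat f$.

(b) Every local minimizer of $\hat f$ is a minimum at all scales for some tail of the sequence $1/(k+1)$. By the proof of (a), there are countably many of them, and their coordinates are interior local minimizers of the $B_i$. It remains to show that $\mathcal M$ is uncountable, and we may take $\bar\tau=0$.

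First let $N=1$ and $\hat f=B$. Apply Lemma 3.3 to the intervals $(h_{k+1},h_k)$ with $K\le k\le K'$, and let $K'\to\infty$ and then $K\to\infty$. Almost surely, points $y$ as in the lemma accumulate at $0$. By (B1), the following then holds for every rational interval $[p,q]$: its minimizer is a limit of other local minimizers $y$ that satisfy $B(y\pm h_k)>B(y)$ whenever $y\pm h_k\in[p,q]$.

Let $\mathcal P$ be the set of interior local minimizers $x$ with $B(x\pm h_k)>B(x)$ whenever $x\pm h_k\in\Omega$. It contains $x^*$. Given $x\in\mathcal P$, choose a rational interval on which $x$ is the minimizer, and take $y\to x$ as above. For $y$ close to $x$, the strict inequalities hold by construction at all scales below a fixed size. At the finitely many other scales they follow by continuity from those for $x$. So $\mathcal P$ has no isolated points. Its closure is a perfect subset of $\mathcal M$, and every neighborhood of $x^*$ contains uncountably many points of $\mathcal M$.

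For general $N$, condition on $B_2,\dots,B_N$. There are countably many vectors $z=(z^2,\dots,z^N)$ of local minimizers of these paths. By (B5), the one-variable conclusion holds almost surely for all the sections $t\mapsto\hat f(t,z)$ at once. Choose $z$ so that $x^*=(t^*,z)$. Then uncountably many points $(t,z)$ arbitrarily close to $x^*$ satisfy (2.1) for $i=1$. For $i\ge2$, they satisfy (2.1) at all scales below a fixed size by (B3). At the remaining scales they satisfy it, once $t$ is close to $t^*$, by continuity and the uniqueness of $x^*$. $\square$

We next measure the failure of the usual scales $h_k=\mu^kh_0$, $0<\mu<1$. Let $(X_k)$ be the stationary Gaussian Markov sequence with standard normal marginals and one-step correlation $\sqrt\mu$. Define
$$Qv(x)=E\big[v(X_1)1_{\{X_1>0\}}\mid X_0=x\big]$$
on $L^2$ of the Gaussian measure restricted to $(0,\infty)$. This operator is Hilbert–Schmidt, self-adjoint and positive semidefinite, and its kernel is positive. So $\lambda=\|Q\|$ is a simple eigenvalue with a positive eigenfunction.

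**Theorem 3.4.** *Let Assumption 2.1 hold with $N=1$, $\bar\tau\ge0$ and $h_k=\mu^kh_0$. Almost surely, the Hausdorff dimension of $\mathcal M$ is*
$$d(\mu)=1-\frac{2\log(1/\lambda)}{\log(1/\mu)}.$$
*If $\alpha=\arccos\sqrt\mu$, then*
$$d(\mu)\ge\frac{2\log\big(1+(\tan\alpha-\alpha)/\pi\big)}{\log(1/\mu)}>0 .$$
*In particular $d(1/2)>0.19$.*

*Proof.* The Rayleigh quotient of $v(x)=x$ gives
$$\lambda\ge2E[X_0^+X_1^+]=\big(\sin\alpha+(\pi-\alpha)\cos\alpha\big)/\pi,$$
which is the stated inequality. By scaling we may take $h_0=1$. Note that $\mu^{-k/2}B(\mu^k)$ has the law of $(X_k)$.

*Upper bound.* Fix a small $\kappa>0$ and a grid of mesh $c=2^{-j}$. For large $j$, the path $B$ varies by at most $c^{1/2-\kappa}$ over distances at most $c$ in a neighborhood of $\Omega$. If a grid point $z$ is within $c$ of $F_{K,L}(B)\cap\Omega$, then
$$h_k^{-1/2}\big(B(z\pm h_k)-B(z)\big)\ge-\gamma,\qquad\gamma=(2+L)c^\kappa,$$
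for all scales in $[c^{1-4\kappa},c^{2\kappa}]$. There are $n+1$ such scales, where $n=(1-6\kappa)\log(1/c)/\log(1/\mu)+O(1)$.

These inequalities hold with probability at most $\|Q_\gamma\|^{2n}$, where $Q_\gamma$ is defined like $Q$ but on $(-\gamma,\infty)$. Hilbert–Schmidt convergence gives $\|Q_\gamma\|\to\lambda$ as $\gamma\to0$. So the expected number of grid points satisfying the inequalities is $O(c^{-1}(\lambda+\kappa)^{2n})$. Apply Markov's inequality and the Borel–Cantelli lemma, and let $\kappa\to0$. By (3.1), $\dim\mathcal M\le d(\mu)$.

*Lower bound with positive probability.* We use the energy method [17, Chapter 4]. Fix $n$, and put $r_b=\mu^{bn}$. Let $\Gamma_b(x)$ be the event that, for both signs,
$$B(x\pm\mu^k)\ge B(x\pm r_{b+1})\qquad(bn\le k<(b+1)n).$$
For fixed $x$ these events are independent. Each has probability $q^2$, where $q=(Q^n1)(0)$. By the spectral theorem, $q/\lambda^n$ has a positive limit. Hence
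$$\beta=\frac{2\log(1/q)}{n\log(1/\mu)}\to1-d(\mu)\qquad(n\to\infty).$$
If every $\Gamma_b(x)$, $b\ge0$, holds, then telescoping gives $B(x\pm\mu^k)\ge B(x)$ for all $k\ge0$.

Let $\Gamma^j(x)=\bigcap_{b<j}\Gamma_b(x)$, and let $|x-y|=r\le1$. Consider the events $\Gamma_b(x)$ and $\Gamma_b(y)$ with $r_b\le r/2$, together with the events $\Gamma_b(x)$ with $r_{b+1}\ge3r/2$. They involve increments over disjoint intervals, and only a bounded number of indices $b$ belong to neither group. Therefore
$$P\big(\Gamma^j(x)\cap\Gamma^j(y)\big)\le Cq^{4j}r^{-\beta}.$$

Let $I$ be a short compact interval and $0<s<1-\beta$. The measures $q^{-2j}1_{\Gamma^j(x)}dx$ on $I$ have mean mass $|I|$ and bounded expected $s$-energy. By the Paley–Zygmund and Markov inequalities, with positive probability infinitely many of them have mass at least $|I|/2$ and energy below a fixed constant. A weak limit is carried by the points at which all $\Gamma_b$ hold. Thus, for every $s<d(\mu)$,
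$$P\Big(\dim\{x\in I:B(x\pm\mu^k)\ge B(x)\text{ for all }k\ge0\}\ge s\Big)>0. \tag{3.2}$$

*Almost sure lower bound.* Let $E=\{y:R(y\pm\mu^k)\ge R(y)\text{ for all }k\in\mathbb Z\}$. Choose a large $k_0$ and a short compact interval $I\subset(0,\infty)$ containing no power of $\mu$, so that

- the window $I'=I+[-\mu^{k_0},\mu^{k_0}]$ lies in $(0,\infty)$, and
- the closed set $Z=\bigcup_{k<k_0}(I\pm\mu^k)$ misses $I'\cup\{0\}$.

The increments of $R$ on $I'$ have a law equivalent to Wiener measure. By (3.2), with positive probability a subset of $I$ of dimension at least $s$ satisfies the inequalities defining $E$ for $k\ge k_0$. Given $R$ on $I'$, the Markov property and transience give a positive probability that $R>\max_{I'}R$ on $Z$. Hence $P(\dim E\ge s)>0$.

The map $R\mapsto\mu^{-1/2}R(\mu\,\cdot)$ preserves the law of $R$, is ergodic, and dilates $E$. The variables $\dim(E\cap[-\mu^j,\mu^j])$, $j\in\mathbb Z$, are monotone in $j$ and identically distributed. They are therefore all equal to $\dim E$, which is constant by ergodicity. So $E$ almost surely has dimension at least $d(\mu)$ in every neighborhood of $0$. Facts (B1) and (B5) transfer this to $\mathcal M$ near $x^*$. $\square$

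## 4. Convergence Results

**Corollary 4.1.** *Let Assumption 2.1 hold, with $\Sigma<\infty$ and $\bar\tau>0$. Almost surely, for every initial point and every choice of moves, Algorithm 2.3 converges to a strict local minimizer of $\hat f$.*

*Proof.* A move at scale $h_k$ lowers $\hat f$ by more than $\bar\tau h_k^2$, so each scale is used for finitely many moves. For fixed $k$ and large $n$, the point at the start of sweep $n$ thus satisfies (2.1) at scale $h_k$. Any limit point $z$ of these points lies in $\mathcal M$, and is a strict local minimizer by Theorem 3.1.

The step lengths tend to zero, so the limit set of all the iterates is connected. It contains $z$, and $\hat f$ is constant on it. It is therefore $\{z\}$. $\square$

An actual run uses finitely many scales. Say that $h_0>\cdots>h_m$ *locate $x^*$ within $\delta$* if $|x-x^*|\le\delta$ for every $x\in\mathcal M$.

**Theorem 4.2.** *Let Assumption 2.1 hold with $\Omega=[0,1]$ and $\bar\tau=0$. Fix $f$ and $\epsilon$, let $\delta\to0$, and put $\Lambda=\log(1/\delta)$ and $m=m(\delta)$.*

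*(a) If $m/\Lambda^3\to0$, then for every deterministic choice of $h_0,\dots,h_m$, the probability that these scales locate $x^*$ within $\delta$ tends to $0$.*

*(b) If $m/\Lambda^3\to\infty$, then the scales $h_k=\delta^{2k/m}$, $0\le k\le m$, locate $x^*$ within $\delta$ with probability tending to $1$.*

Geometric scales thus attain the threshold, provided their ratio approaches $1$ faster than $\Lambda^{-2}$. Halving down to a power of $\delta$ uses only $O(\Lambda)$ scales.

*Proof of (a).* Take $\hat f=B$. Cut $(\delta,\sqrt\delta)$ at the scales and at the powers of $2$. This gives at most $m+\Lambda+3$ intervals $(b_j,b_j')$, each with $b_j'/b_j\le2$. Hence
$$\sum_j(1-b_j/b_j')\ge\tfrac12\sum_j\log(b_j'/b_j)=\Lambda/4 .$$
By Hölder's inequality, the sum $S$ of Lemma 3.3 satisfies
$$S\ge(\Lambda/4)^{3/2}(m+\Lambda+3)^{-1/2}\to\infty .$$
So the point $y$ of that lemma exists with probability tending to $1$. By (B1) and dominated convergence over the position of $x^*$, the same is true for $B(x^*+\cdot)-B(x^*)$, with the inequalities restricted to stencil points in $\Omega$. Then $x^*+y\in\mathcal M$ and $y>\delta$. $\square$

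Part (b) is proved at the end of the next section.

## 5. Proofs of Proposition 3.2 and Theorem 4.2(b)

We cover the line by cells of length $c$ and bound the probability that a cell contains an accepted point. The idea is to decompose the path at its *lowest* excursion below the level of the center. The depth of this excursion is controlled by the length of a single gap between scales, so no regularity of neighboring gaps is needed.

Let $W$ be a standard Brownian motion from $0$, with filtration $(\mathcal F_t)$. Fix $a,L\ge0$, $T\ge2c>0$, and a step function $g$ with $0<g(s)\le s$ on $[2c,T]$. For $t\le T$ let
$$G(t)=\Big\{\max_{[s,s+g(s)]}W\ge-a-2Ls\ \text{ for all }s\in[2c,t]\Big\}.$$
This event belongs to $\mathcal F_{2t}$. Put
$$\omega(s)=\sqrt{g(s)}+Ls,\qquad J(\rho)=\int_\rho^T\omega(s)s^{-3/2}ds,\qquad Y=1+\frac{(W(2T)+a)^+}{\sqrt T},$$
$$D(\rho)=\Big\{\min_{[\rho,T/2]}W<\min\big(-a,\ \min_{[0,\rho]}W\big)\Big\}.$$

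**Lemma 5.1.** *There is an absolute constant $C$ such that, with $A=Ce^{CJ(2c)}(a+\sqrt c)$,*
$$P(G(T))\le A/\sqrt T, \tag{5.1}$$
$$E\big[Y;\,G(T)\cap D(\rho)\big]\le A\,J(\rho)/\sqrt T\qquad(2c\le\rho<T/2). \tag{5.2}$$

*Proof.* Let $\zeta_t$ be the minimizer of $W$ on $[0,t]$. We first show that, for $2c\le\rho\le t\le T$,
$$E\big[Y;\,G(t),\ \zeta_t\ge\rho,\ W(\zeta_t)<-a\big]\le C\int_\rho^t\frac{\omega(s)\,P(G(s/8))}{s\sqrt{t-s}}\,ds. \tag{5.3}$$

Divide the range of $\zeta_t$ into dyadic pieces, and consider the piece $[2r,4r)\cap[\rho,t]$. We have $G(t)\subset G(r/2)\in\mathcal F_r$, and $P(G(r/2))\le P(G(s/8))$ for $s$ in this piece. Moreover, $\zeta_t$ is then the minimizer on $[r,t]$.

Condition on $\mathcal F_r$. By (B2), the joint density of the location $s$ and the value $w$ of the minimum on $[r,t]$ is at most $C/(s\sqrt{t-s})$ for $s\ge2r$. Given $s$, the process $V=W(s+\cdot)-W(s)$ is independent of $w$. It is a meander of length $t-s$ followed by a Brownian motion.

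Write $V^*(v)=\max_{[0,v]}V$. For $v\le t-s$, (B1), the Cauchy–Schwarz inequality and $E[R(1)^{-2}]=1$ give
$$E[V^*(v)^2]\le C\big(E\max_{[0,v]}R^4\big)^{1/2}\le Cv .$$
Adding the Brownian part extends this bound to all $v$.

On the event in (5.3), the condition in $G(t)$ at time $s$ gives
$$-a-2Ls-V^*(g(s))\le w<-a .$$
Also $Y\le1+V^*(2T)/\sqrt T$ there. Integrating over $w$ and then over $V$ contributes at most
$$E\Big[\big(2Ls+V^*(g(s))\big)\big(1+V^*(2T)/\sqrt T\big)\Big]\le C\omega(s).$$
Summing over the dyadic pieces proves (5.3).

We next use $G(T)\subset G(t)$ and average over $t\in[T/2,T]$. This replaces the factor $(t-s)^{-1/2}$ by at most $C/\sqrt T$. The cases not covered by (5.3) with $\rho=2c$ have probabilities
$$P\big(\min_{[0,t]}W\ge-a\big)\le a/\sqrt t,\qquad P(\zeta_t\le2c)\le\sqrt{2c/t}.$$
Since $Y\ge1$, the function $v(t)=\sqrt t\,P(G(t))$ satisfies
$$v(T)\le C(a+\sqrt c)+C\int_{2c}^T\omega(s)s^{-3/2}v(s/8)\,ds .$$
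The same inequality holds with any $T'\in[2c,T]$ in place of $T$, and $v(t)\le\sqrt{2c}$ for $t\le2c$. Gronwall's inequality, applied to the running supremum of $v$, gives $v\le A$ on $(0,T]$. This proves (5.1).

On $D(\rho)$ we have $\zeta_t\ge\rho$ and $W(\zeta_t)<-a$ for every $t\in[T/2,T]$. Average (5.3) over these $t$ and use $v\le A$. After enlarging $C$, this gives (5.2). $\square$

We now connect this estimate to the scales. Put $\Delta(t)=h_k-h_{k+1}$ for $t\in(h_{k+1},h_k]$, and
$$\Sigma_T=L\sqrt T+\sum_{k:\,h_{k+1}<2T}\eta_k^{3/2}.$$

**Lemma 5.2.** *Suppose that $[c,2T]$ is covered by intervals $[h_{k+1},h_k]$ with $\eta_k\le1/5$, and let $g(s)=c+\Delta(s+c)$. Then $g(s)\le s$ on $[2c,T]$, and*
$$J(\rho)\le C\big(\sqrt{c/\rho}+\Sigma_T\big)\qquad(\rho\ge2c). \tag{5.4}$$
*Suppose also that some $x\in[z-c,z]$ satisfies $B(x)\ge B(z)-a$, and $B(x+h)\ge B(x)-Lh$ for all scales $h\le2T$. Then $G(T)$ holds for $W=B(z+\cdot)-B(z)$.*

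*Proof.* We have $\Delta(t)\le t/4$, so $g(s)\le c+(s+c)/4\le s$. The integral of $\sqrt{\Delta(t)}\,t^{-3/2}$ over $(h_{k+1},h_k]$ is at most $C\eta_k^{3/2}$. Since $s+c\le3s/2$, this gives (5.4).

For $s\in[2c,T]$, let $h$ be the least scale with $h\ge s+c$. Then $h\le s+g(s)\le2s$. Hence $x+h-z\in[s,s+g(s)]$, and $W(x+h-z)\ge-a-2Ls$. $\square$

For a cell $I=[z-c,z]$, set
$$a_+=B(z)-\min_IB,\qquad a_-=B(z-c)-\min_IB.$$
The increments of $B$ on $I$, to its right, and to its left are independent. We apply the lemmas on the right with $a=a_+$, and on the left, after reflection, with $a=a_-$. By scaling,
$$E\big[(a_++\sqrt c)(a_-+\sqrt c)\big]\le Cc. \tag{5.5}$$

*Proof of Proposition 3.2.* The sets $F=F_{K,L}(B)$ increase with $K$ and $L$. It suffices to treat fixed integers $K$ and $L$, with $\eta_k\le1/5$ for $k\ge K$. Put $T_0=h_K/2$. Constants may now depend on $K$, $L$ and $\Sigma$. By (5.4), the factors $e^{CJ(2c)}$ are bounded uniformly in $c$.

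Apply (5.1) with horizon $T_0$ on both sides of a cell, and use (5.5). The cell meets $F$ with probability at most $Cc$. So the expected number of cells in a unit interval that meet $F$ stays bounded as $c\to0$. By Fatou's lemma, $F$ is locally finite.

Fix $T\le T_0/6$. Let $n_T$ count the points $x\in F\cap[0,1]$ with $\min_{[x,x+T/4]}B<B(x)$. By continuity, for all small $c$ the cell containing such a point satisfies $D(\sqrt c)$, with horizon $T$ and $a=a_+$. Three independent sets of increments outside the cell are then constrained.

1. On the left, $G(T_0)$ holds. Its conditional probability is at most $C(a_-+\sqrt c)$.

2. On $[z,z+2T]$, the event $G(T)\cap D(\sqrt c)$ holds.

3. Beyond $z+2T$, Lemma 5.2 applies with endpoint $z+2T$, cell length $3T$, horizon $T_0$, and $a'=(W(2T)+a_+)^+$ in place of $a$. By (5.1), the resulting event has conditional probability at most $C(a'+\sqrt T)=C\sqrt T\,Y$.

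By (5.2) and (5.4), the last two events together have conditional probability at most $C(a_++\sqrt c)(c^{1/4}+\Sigma_T)$. With the first event and (5.5), the probability for the cell is at most $Cc\,(c^{1/4}+\Sigma_T)$. Summing over cells and applying Fatou's lemma gives
$$E\,n_T\le C\Sigma_T,$$
with $C$ independent of $T$.

A point of $F\cap[0,1]$ that has lower values arbitrarily close on its right is counted by every $n_T$. Since $\Sigma_T\to0$ as $T\to0$, there is almost surely no such point. Reflection and translation finish the proof. $\square$

*Proof of Theorem 4.2(b).* Take $\hat f=B$, $L=0$ and $c=\delta^2=h_m$. Each $\eta_k$ is at most $2\Lambda/m$, so
$$\sum_k\eta_k^{3/2}\le(8\Lambda^3/m)^{1/2}\to0 .$$

The largest gap in $\{0,h_m,\dots,h_0\}$ also tends to zero. For every $x\in\mathcal M$, either $x$ itself or one of its admissible stencil points lies within that gap of $x^*$. Continuity and the uniqueness of $x^*$ give $\max_{x\in\mathcal M}|x-x^*|\to0$ almost surely.

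Fix a small $T>0$. We may therefore restrict attention to the event that $x^*\in[4T,1-4T]$ and $\mathcal M$ lies within $T/4$ of $x^*$. The probability of its complement tends to $P(x^*\notin[4T,1-4T])$.

On this event, suppose that some $x\in\mathcal M$ has $x^*-x>\delta$. All its stencil points at scales at most $2T$ are admissible. Its cell therefore satisfies $G(T)$ on both sides, and it satisfies $D(\delta/2)$ on the right. By Lemma 5.1, (5.4) and (5.5), this has probability at most
$$C\,\frac cT\Big(\sqrt\delta+\sqrt{\Lambda^3/m}\Big)$$
for each cell. There are at most $2/c$ cells, so the total tends to zero. The case $x-x^*>\delta$ is symmetric. Letting $T\to0$ completes the proof. $\square$

## References

[1] S. Asmussen, P. Glynn, and J. Pitman, *Discretization error in simulation of one-dimensional reflecting Brownian motion*, Ann. Appl. Probab., 5 (1995), pp. 875–896.

[2] F. Aurzada, S. Mukherjee, and O. Zeitouni, *Persistence exponents in Markov chains*, Ann. Inst. H. Poincaré Probab. Statist., 57 (2021), pp. 1411–1441.

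[3] F. Aurzada and C. Baumgarten, *Survival probabilities of weighted random walks*, ALEA, 8 (2011), pp. 235–258.

[4] D. M. Bortz and C. T. Kelley, *The simplex gradient and noisy optimization problems*, in Computational Methods for Optimal Design and Control, Birkhäuser, 1998, pp. 77–90.

[5] Y. Chen, Y. Sun, and W. Yin, *Run-and-inspect method for nonconvex optimization and global optimality bounds for R-local minimizers*, arXiv:1711.08172.

[6] D. Denisov, A. Sakhanenko, and V. Wachtel, *First-passage times for random walks with nonidentically distributed increments*, Ann. Probab., 46 (2018), pp. 3313–3350.

[7] I. V. Denisov, *A random walk and a Wiener process near a maximum*, Theory Probab. Appl., 28 (1984), pp. 821–824.

[8] P. Gilmore and C. T. Kelley, *An implicit filtering algorithm for optimization of functions with many local minima*, SIAM J. Optim., 5 (1995), pp. 269–285.

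[9] J.-B. Grill, M. Valko, and R. Munos, *Optimistic optimization of a Brownian*, in Advances in Neural Information Processing Systems 31, 2018.

[10] J. Bertoin, *Lévy Processes*, Cambridge University Press, 1996. (Subordinators and the compensation formula used in Lemma 3.3.)

[11] J.-P. Imhof, *Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications*, J. Appl. Probab., 21 (1984), pp. 500–510.

[12] T. Jeulin, *Semi-martingales et grossissement d'une filtration*, Lecture Notes in Math. 833, Springer, 1980.

[13] C. T. Kelley, *Implicit Filtering*, SIAM, Philadelphia, 2011.

[14] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), pp. 191–219.

[15] H. J. Kushner, *A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise*, J. Basic Engrg., 86 (1964), pp. 97–106.

[16] S. N. Majumdar, A. J. Bray, and G. C. M. A. Ehrhardt, *Persistence of a continuous stochastic process with discrete-time sampling*, Phys. Rev. E, 64 (2001), 015101.

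[17] P. Mörters and Y. Peres, *Brownian Motion*, Cambridge University Press, 2010.

[18] J. W. Pitman, *One-dimensional Brownian motion and the three-dimensional Bessel process*, Adv. Appl. Probab., 7 (1975), pp. 511–526.

[19] H. Tran, Q. Du, and G. Zhang, *Convergence analysis for a nonlocal gradient descent method via directional Gaussian smoothing*, arXiv:2302.06404.
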